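# Rounding to the Extreme Rays of Cones with Short Chains of Faces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the minimization of a linear function over the extreme rays of a pointed closed convex cone $K$, subject to $m$ upper bounds on linear functions that are nonnegative on $K$. We bound the performance ratio of the convex conic relaxation using only the dimensions of the faces of $K$. If chains of faces in every $d$-dimensional face have length $O(d^{1-\delta})$ for a fixed $\delta>0$, as in the semidefinite cone, then the ratio is $(\ln m)^{O(\ln\ln m)}$. If they have length $o(d)$, then it is $m^{o(1)}$. If they have length at most $1+d/g$, then the worst case grows polynomially in $m$, with exponent asymptotic to $1/\log_2 g$ as $g\to\infty$. We also give an unbiased rounding for every pointed closed convex cone, with second moments bounded by a product over face dimensions. This product is the best possible constant for the orthant, the Lorentz cone, and the real and complex semidefinite cones.

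**Key words.** Conic program relaxation, extreme rays, chain of faces, rank reduction, randomized rounding, approximation algorithm.

## 1 Introduction

Semidefinite relaxation replaces the rank-1 matrices, which form the extreme rays of the semidefinite cone $\mathcal S^n_+$, by the whole cone. For the maximization of a quadratic form over $m$ ellipsoids centered at the origin, Nemirovski, Roos and Terlaky [8] showed that this costs only a factor $O(\ln m)$. Their proof factors a matrix and applies the factor to a random vector. Tseng [15] asked for analogous approximation algorithms over a general cone, where no such factorization is available. We show that a nearly logarithmic bound follows from the dimensions of the faces alone.

Let $K\ne\{0\}$ be a pointed closed convex cone in a finite-dimensional real Hilbert space $\mathcal H$. Let $K^*$ be its dual cone and $\operatorname{extr}K$ the union of its extreme rays. The problem studied in [15] is

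$$v_{\rm ECP}:=\inf\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in\operatorname{extr}K\},\tag{1}$$

where $h^k\ge0$, and its relaxation is

$$v_{\rm CP}:=\inf\{\langle b^0,x\rangle:\ \langle b^k,x\rangle\le h^k,\ k=1,\dots,m,\ \ x\in K\}.\tag{2}$$

As in [15], we assume the following about the data.

**Assumption 1** *The vectors $b^1,\dots,b^m$ lie in $K^*$, and the infimum in (2) is attained at some $x^*$.*

Let $\rho(K,m)$ be the infimum of the numbers $R$ with the following property. For any $b^1,\dots,b^m\in K^*$, $c\in\mathcal H$ and $x\in K$ with $\langle c,x\rangle=1$, there is a $y\in\operatorname{extr}K$ with

$$\langle c,y\rangle=1,\qquad \langle b^k,y\rangle\le R\,\langle b^k,x\rangle,\quad k=1,\dots,m.\tag{3}$$

If $v_{\rm CP}<0$, take $x=x^*$ and $c=b^0/v_{\rm CP}$. Then $y/R$ is feasible for (1) with objective value $v_{\rm CP}/R$. Hence

$$v_{\rm CP}\le v_{\rm ECP}\le v_{\rm CP}/\rho(K,m).$$

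Tseng obtained the performance ratio $\min\{m-1,\operatorname{rank}K\}$, where $\operatorname{rank}K$ bounds the number of elements of $\operatorname{extr}K$ needed to write a point of $K$ as a sum. He assumed that the summands can be chosen in any given halfspace through the origin that contains the point. Sturm and Zhang [14] had proved this property for $\mathcal S^n_+$.

Our assumption is of a different kind. Let $F(x)$ be the smallest face of $K$ containing $x$. For a nonzero face $F$, let $\ell(F)$ be the largest number of terms in a strictly increasing chain of nonzero faces of $F$. Thus $1\le\ell(F)\le\dim F$. Fix a function $\lambda$ on the positive integers.

**Assumption 2** *Every nonzero face $F$ of $K$ satisfies $\ell(F)\le\lambda(\dim F)$.*

A polyhedral cone has $\ell(F)=\dim F$. On the other hand, if all face dimensions are of the form $r(r+1)/2$, then Assumption 2 holds with $\lambda(d)=\sqrt{2d}$. This is so for $\mathcal S^n_+$ and for the cone generated by the orthogonal projections of a given rank. It remains so after intersecting with any full-dimensional pointed closed convex cone whose proper nonzero faces are rays. The resulting cones need have no symmetry and no algebraic description.

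Let $\rho_\lambda(m)$ be the supremum of $\rho(K,m)$ over all cones, of all dimensions, that satisfy Assumption 2. Our main result estimates this quantity.

**Theorem 1** *The following hold for all sufficiently large $m$, with positive constants $C_1,C_2$ that depend only on $\lambda$.*

**(a)** *Let $\lambda(d)=Ad^{1-\delta}$ with $0<\delta<1$ and $A\ge4$. Then*

$$C_1\,2^N\le\rho_\lambda(m)\le C_2\,(11\ln m)^N,\qquad N:=\left\lceil\frac{\ln\ln m}{\ln(1/(1-\delta))}\right\rceil .$$

**(b)** *Let $\lambda(d)=Ad\exp(-(\ln d)^\gamma)$ with $0<\gamma<1$ and $A$ sufficiently large in terms of $\gamma$. Then*

$$C_1(\ln m)^{1-\gamma}\le\ln\rho_\lambda(m)\le C_2(\ln m)^{1-\gamma}.$$

**(c)** *Let $\lambda(d)=A+d/g$ with $A\ge1$ and $g$ a positive integer. Then*

$$C_1\,m^{1/\log_2(2g)}\le\rho_\lambda(m)\le C_2\,m^{\alpha(g)},\qquad \alpha(g):=\min_{p\ge2}\frac1p\Big(1+\frac{2^p-p-1}{g}\Big).$$

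*Here $\alpha(g)\le(1+1/g)/2$, and both exponents are asymptotic to $1/\log_2g$ as $g\to\infty$.*

*The upper bounds hold for every $A\ge1$. Each lower bound holds for the ratio $v_{\rm CP}/v_{\rm ECP}$ of an instance satisfying Assumptions 1 and 2.*

By (c), $\rho_\lambda(m)=m^{o(1)}$ whenever $\lambda(d)=o(d)$, while $\rho_\lambda(m)$ grows polynomially whenever $\lambda(d)\ge1+\epsilon d$ for some $\epsilon>0$. The two bounds in (a) do not match. For $\mathcal S^n_+$ itself, the upper bound in (a) is weaker than that of [8].

Parts (a) and (b) rest on a rank reduction principle that does not require Assumption 2. At a logarithmic loss, the dimension of the face can be brought down to the order of its chain length.

**Theorem 2** *Let $m\ge8$, $1\le t\le\ln m$, $b^1,\dots,b^m\in K^*$, $x\in K$ and $\langle c,x\rangle=1$. Then some $y\in F(x)$ satisfies (3) with $R=30(\ln m)/t$ and*

$$\dim F(y)\le(e^t+2)\,\ell(F(x)).$$

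Our third result is a counterpart of Gaussian rounding for an arbitrary cone. For $p\ge2$, define

$$\Lambda_p(K):=\max\prod_{i}\Big(1+\frac{2^p-p-1}{\dim F_i-1}\Big),\tag{4}$$

where the maximum is over all strictly increasing chains of faces $F_i$ of dimension at least 2, and an empty product is 1. In particular, $\Lambda_2(K)$ is a product of factors $d/(d-1)$.

**Theorem 3** *For every $x\in K$ there is a random vector $Y$, taking finitely many values in $\operatorname{extr}K$, such that*

$$\mathbb EY=x,\qquad \mathbb E\langle b,Y\rangle^p\le\Lambda_p(K)\langle b,x\rangle^p\quad\text{for all }b\in K^*,\ p\ge2 .$$

*For $\Re^n_+$, the Lorentz cone in $\Re^n$, and the real and complex semidefinite cones of order $n\ge2$, the constant $\Lambda_2(K)$ equals, respectively,*

$$n,\qquad \frac n{n-1},\qquad\frac{3n}{n+2},\qquad\frac{2n}{n+1},$$

*and in each case it cannot be reduced.*

Thus the fourth moments 3 and 2 of the real and complex Gaussian distributions can be read off from the face dimensions $r(r+1)/2$ and $r^2$.

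Face dimensions underlie the exact rank reduction of Barvinok [2] and Pataki [9]. Approximate rank reduction for $\mathcal S^n_+$, as in So, Ye and Zhang [13], uses Gaussian projections. Chain length has been used to study facial reduction [6] and lifts of cones [11]. Saunderson [12] considers packing programs over general cones, but sparsifies sums by means of a barrier function and does not round to one extreme ray. Ito and Lourenço [3, Theorem 4] proved that every nonzero $x\in K$ is a sum of at most $\ell(F(x))$ elements of $\operatorname{extr}K$. With Lemma 1 below, this gives $\rho_\lambda(m)\le\max_{d\le m}\lambda(d)$. We know of no better earlier bound under Assumption 2. It is of order $m^{1-\delta}$, $m^{1-o(1)}$ and $m$ in the three parts of Theorem 1.

Random walks through the faces of a polytope are familiar from discrepancy minimization and iterated rounding [1, 7], and we borrow this idea. The new step is an alternative: either a smaller face can be reached at very small cost, or all the constraints are dominated by affine functions that such a walk changes little. Theorem 3 uses John's theorem [4] in the form given by Kiefer and Wolfowitz [5].

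Throughout, $\|\cdot\|_p$ is the $p$-norm, $\mathbf 1$ is the vector of ones, and inequalities between vectors are componentwise. We use standard facts about faces [10, Section 18]. In particular, $x$ lies in the relative interior of $F(x)$, and $\operatorname{span}F(x)$ consists of those $f$ for which $x\pm\epsilon f\in K$ for some $\epsilon>0$.

## 2 Centered Points

Fix $b^1,\dots,b^m$, $c$ and $x$ as in (3), and fix $p\ge2$. If $\langle b^k,x\rangle=0$, then $b^k$ vanishes on $F(x)$. Scale the other $b^k$ so that $\langle b^k,x\rangle=1$, and let $By:=(\langle b^k,y\rangle)_{k=1}^m$. Any $y\in F(x)$ with $\langle c,y\rangle=1$ then satisfies (3) with $R=\|By\|_p$. We begin with the usual exact reduction.

**Lemma 1** *There is a $y\in F(x)$ with $\langle c,y\rangle=1$ such that either $y\in\operatorname{extr}K$ and $By=0$, or $By\le\mathbf 1$ and $B$ is injective on $\operatorname{span}F(y)$.*

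Proof. Start with $y=x$. Suppose that $Bf=0$ for some nonzero $f\in\operatorname{span}F(y)$. Choose its sign so that $\langle c,f\rangle\ge0$. If $\langle c,f\rangle=0$, pointedness lets us also arrange that $f\notin F(y)$.

If $f\in F(y)$, then $\langle c,f\rangle>0$. Write $f$ as a sum of elements of $\operatorname{extr}K$. They lie in $F(y)$, $B$ vanishes on each, and one has positive inner product with $c$. Scaling it gives the first alternative.

If $f\notin F(y)$, move from $y$ along $f$ to the relative boundary of $F(y)$, and scale down to restore $\langle c,y\rangle=1$. The face shrinks and $By$ does not increase. Repeat. ■

In the first alternative, (3) holds with $R=0$. In the second, we replace $K$ by $BF(y)$, which is linearly isomorphic to a face of $K$. Thus, in proving upper bounds, we may assume the *standard form*

$$K\subseteq\Re^m_+,\qquad \langle c,x\rangle=1,\qquad \|x\|_p\le m^{1/p},\tag{5}$$

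and seek $y$ with $\langle c,y\rangle=1$ and $\|y\|_p$ small. We assume $K\subseteq\Re^m_+$ through Section 4.

Call $x\in K$ with $\langle c,x\rangle=1$ *centered* if it minimizes $\|y\|_p$ over all $y\in\operatorname{span}F(x)$ with $\langle c,y\rangle=1$. If $x$ is not centered, move toward the minimizer until it or the relative boundary of $F(x)$ is reached, and repeat in the new face. This produces a centered point of $F(x)$ without increasing the norm.

Let $x$ be centered and let $I:=\{k:x_k>0\}$. Every $y\in\operatorname{span}F(x)$ vanishes outside $I$. We call $(y_k/x_k)_{k\in I}$ its *relative coordinates* at $x$. For $f,w\in\Re^I$, put

$$\mu_k:=\frac{x_k^p}{\|x\|_p^p},\qquad (f,w):=\sum_{k\in I}\mu_kf_kw_k,\qquad |f|_q:=\Big(\sum_{k\in I}\mu_k|f_k|^q\Big)^{1/q}.$$

The optimality condition at $x$ says that $\sum_kx_k^{p-1}y_k=\|x\|_p^p\langle c,y\rangle$ on $\operatorname{span}F(x)$. Hence, if $y$ has relative coordinates $\hat y$, then

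$$\langle c,y\rangle=(\mathbf 1,\hat y),\qquad \|y\|_p=\|x\|_p\,|\hat y|_p.\tag{6}$$

When working in these coordinates we identify $y$ with $\hat y$, so that $x=\mathbf 1$. Points in the relative interior of $F(x)$ have all relative coordinates positive.

**Lemma 2** *Let $y\in\Re^I_+$, and let $W\subseteq\Re^I$ be a subspace of dimension $n\ge1$ whose elements vanish wherever $y$ does. Then there are $f\in W$ and $j\in I$ with*

$$-y\le f\le y,\qquad f_j=-y_j<0,\qquad |f|_2^2\le|y|_2^2/n .$$

Proof. Let $r^k\in W$ satisfy $(r^k,w)=w_k$ for all $w\in W$. Expansion in an orthonormal basis of $W$ gives $\sum_k\mu_k|r^k|_2^2=n$. Let $j$ maximize $|r^k|_2/y_k$ over the $k$ with $y_k>0$, and call the maximum $M$. Then $|r^k|_2\le My_k$ for all $k$, so $n\le M^2|y|_2^2$. The vector $f:=-y_jr^j/|r^j|_2^2$ has $f_j=-y_j$, $|f|_2=1/M$ and $|f_k|\le|r^k|_2|f|_2\le y_k$. ■

We will also use the inequality

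$$(1+s)^p\le1+ps+\frac{(1+a)^p-1-pa}{a^2}\,s^2\qquad(a>0,\ -1\le s\le a).\tag{7}$$

It holds because $((1+s)^p-1-ps)/s^2=p(p-1)\int_0^1(1-\tau)(1+\tau s)^{p-2}d\tau$ is nondecreasing in $s$.

**Lemma 3** *If $x\in K$ and $\langle c,x\rangle=1$, then some $y\in\operatorname{extr}K$ has $\langle c,y\rangle=1$ and $\|y\|_p^p\le\Lambda_p(K)\|x\|_p^p$.*

Proof. Center $x$, and suppose that $d:=\dim F(x)\ge2$. In relative coordinates, apply Lemma 2 with $y=\mathbf 1$ and $W=\{f\in\operatorname{span}F(x):(\mathbf 1,f)=0\}$. The segment from $\mathbf 1$ to $\mathbf 1+f$ meets the relative boundary of $F(x)$ at some $\mathbf 1+\tau f$ with $0<\tau\le1$. By (7) with $a=1$,

$$|\mathbf 1+\tau f|_p^p\le1+\frac{2^p-p-1}{d-1}.$$

By (6), moving to this point preserves $\langle c,x\rangle=1$ and multiplies $\|x\|_p^p$ by at most this factor. Repeat until the face is a ray. The faces in which these moves are made form a strictly decreasing chain, so (4) bounds the total factor. ■

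## 3 Face Reduction

A move in Lemma 3 can double a coordinate, and this makes its bound exponential in $p$. The next lemma has a loss that is linear in $p$.

**Lemma 4** *Let $x\in K$, $\langle c,x\rangle=1$, $p\ge2$ and $1\le t\le p$, and let $\ell\ge\ell(F(x))$ be an integer. Then there is a $y\in F(x)$ with*

$$\langle c,y\rangle=1,\qquad\|y\|_p\le\frac{11p}{t}\|x\|_p,\qquad\dim F(y)\le(e^t+2)\ell .$$

Proof. Put $L:=p/t\ge1$ and $\sigma^2:=pe^{-t}/\ell$, with $\sigma>0$.

*Step 1: cheap moves.* Center the current point, and let $F$ be its smallest face. In relative coordinates define

$$P:=\{w\in\operatorname{span}F:\ (\mathbf 1,w)=0,\ w\ge-\mathbf 1\}.$$

This is a compact convex set containing 0. Suppose that some $w\in P$ has $|w|_2\le\sigma$ and $w_j\ge L$ for some $j$. Then the segment from $\mathbf 1$ to $\mathbf 1-w/L$ meets the relative boundary of $F$ at a point $\mathbf 1+f$, where

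$$(\mathbf 1,f)=0,\qquad-\mathbf 1\le f\le\mathbf 1/L,\qquad|f|_2\le\sigma/L .$$

By (7) with $a=1/L$,

$$|\mathbf 1+f|_p^p\le1+(1+1/L)^p\sigma^2\le1+e^t\sigma^2\le e^{p/\ell}.$$

Move to this point and repeat Step 1. Each move shrinks the face and multiplies the norm by at most $e^{1/\ell}$. After fewer than $\ell$ moves we reach a centered point $\bar x$ with $\|\bar x\|_p\le e\|x\|_p$ at which no such $w$ exists. From now on, the relative coordinates, the weights $\mu_k$ and the set $P$ are those at $\bar x$.

*Step 2: domination.* Fix $k\in I$. Every $w\in P$ with $|w|_2\le\sigma$ has $w_k\le L$. If $w\in P$ and $|w|_2>\sigma$, apply this to $\sigma w/|w|_2\in P$. In both cases $w_k\le L+(L/\sigma)|w|_2$. Equivalently,

$$\max_{w\in P}\ \min_{|u|_2\le L/\sigma}\ \big(w_k-(u,w)\big)\le L .$$

By the minimax theorem, there is a $u^k\in\Re^I$ with

$$|u^k|_2\le L/\sigma,\qquad w_k\le L+(u^k,w)\quad\text{for all }w\in P.\tag{8}$$

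*Step 3: a walk with orthogonal increments.* Let $\epsilon_1,\dots,\epsilon_{2\ell}$ be independent uniform signs. Set $y^0:=\mathbf 1$ and $y^i:=y^{i-1}+\epsilon_if^i$, where $f^i$ depends only on $\epsilon_1,\dots,\epsilon_{i-1}$ and is chosen as follows.

If $\dim F(y^{i-1})\le(e^t+2)\ell$, put $f^i:=0$. Otherwise, let $W$ be the subspace of $\operatorname{span}F(y^{i-1})$ orthogonal to $\mathbf 1,f^1,\dots,f^{i-1}$ with respect to $(\cdot,\cdot)$. Since $i\le2\ell$, we have $\dim W>e^t\ell$. Take $f$ from Lemma 2 with $y=y^{i-1}$. Let $\tau$ be the largest number for which both points $y^{i-1}\pm\tau f$ lie in $F(y^{i-1})$, and put $f^i:=\tau f$. Then $0<\tau\le1$, and at least one of the two points lies in a proper face of $F(y^{i-1})$.

Let $y:=y^{2\ell}$. Then $y\in F(\bar x)$ and $y-\mathbf 1\in P$. In particular, the value of $\langle c,\cdot\rangle$ is still 1.

Before each step, designate a sign that shrinks the face, or the sign $+1$ if $f^i=0$. The number of steps at which $\epsilon_i$ equals the designated sign is binomial with parameters $2\ell$ and $1/2$. If $\dim F(y)>(e^t+2)\ell$, then every such step shrinks the face, so there are at most $\ell-1$ of them. Therefore

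$$\Pr\big[\dim F(y)>(e^t+2)\ell\big]<1/2.\tag{9}$$

*Step 4: the norm of $y$.* By orthogonality and Lemma 2,

$$|y^i|_2^2=|y^{i-1}|_2^2+|f^i|_2^2\le(1+e^{-t}/\ell)\,|y^{i-1}|_2^2 .$$

Hence $|y^i|_2^2\le\exp(2e^{-t})\le e$ and $|f^i|_2^2\le e^{1-t}/\ell$ for all $i$. The $f^i$ are mutually orthogonal. Bessel's inequality and (8) therefore give, for every outcome of the signs,

$$\sum_i(u^k,f^i)^2\le\frac{L^2}{\sigma^2}\cdot\frac{e^{1-t}}{\ell}=\frac{eL^2}{p}=:v .$$

Let $S_k:=\sum_i\epsilon_i(u^k,f^i)$ and $\xi>0$. Since $\cosh s\le e^{s^2/2}$, conditioning on the signs one at a time gives

$$\mathbb E\exp\Big(\xi S_k-\frac{\xi^2}2\sum_i(u^k,f^i)^2\Big)\le1,$$

so $\mathbb Ee^{\xi S_k}\le e^{\xi^2v/2}$. Put $S_k^+:=\max\{S_k,0\}$. Using $(S_k^+)^p\le(p/(e\xi))^pe^{\xi S_k}$ with $\xi=\sqrt{p/v}$, we get

$$\mathbb E(S_k^+)^p\le(pv/e)^{p/2}=L^p .$$

Thus $\mathbb E|S^+|_p^p\le L^p$, and Markov's inequality gives $|S^+|_p\le2L$ with probability at least $3/4$. By (8),

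$$0\le y_k\le1+L+S_k^+\qquad(k\in I),$$

so on this event $|y|_p\le4L$. By (9), with probability greater than $1/4$ both this bound and the dimension bound hold. By (6), the norm of $y$ in the original coordinates is then at most $4eL\|x\|_p\le11L\|x\|_p$. ■

Proof of Theorem 2. Pass to the standard form (5) with $p=\ln m$, so that $\|x\|_p\le e$. Apply Lemma 4 and use $11e<30$. ■

## 4 Performance Bounds

We now prove the upper bounds in Theorem 1, starting from (5). Every face then has dimension at most $m$.

Suppose that we have reached $y$ with $\langle c,y\rangle=1$ and $\dim F(y)\le D$. By Carathéodory's theorem, $y$ is a sum of at most $D$ elements of $\operatorname{extr}K$. Each is at most $y$ componentwise, and one has inner product at least $1/D$ with $c$. Scaling that element completes the rounding at a further loss of $D$.

Proof of the upper bound in (a). Take $p=\ln m$ and $t=1$. Lemma 4 takes us from a face of dimension $d$ to one of dimension at most $5Ad^{1-\delta}$, at a loss of $11\ln m$. After $N$ applications, the dimension $D$ satisfies

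$$\ln D\le(1-\delta)^N\ln m+\frac{\ln(5A)}\delta\le1+\frac{\ln(5A)}\delta .$$

Hence, for $m\ge8$, some $y\in\operatorname{extr}K$ satisfies (3) with

$$R=e^2(5A)^{1/\delta}(11\ln m)^N.\tag{10}$$

■

Proof of the upper bound in (b). Choose $D$ so that $(\ln D)^\gamma\ge\max\{2,4\ln(2A)\}$. Let $m>D$ and $p=(\ln m)^\gamma$. While the current face has dimension $d>D$, apply Lemma 4 with $t=(\ln d)^\gamma/2\in[1,p]$. The new dimension is at most

$$2e^t\cdot Ade^{-2t}\le de^{-t/2}.$$

So $\ln d$ decreases by at least $(\ln d)^\gamma/4$, at a loss of $22(\ln m/\ln d)^\gamma$.

For $i\ge1$, put $a_i:=2^{-i}\ln m$ and consider the applications that start with $a_i<\ln d\le2a_i$. If there are any, then $a_i\ge1$, and their number is at most $1+4a_i^{1-\gamma}\le5a_i^{1-\gamma}$. Each loses at most $22\cdot2^i$. Including the factors $m^{1/p}$ and $D$, we obtain

$$\ln\rho(K,m)\le\ln D+(\ln m)^{1-\gamma}\Big(1+5\sum_{i\ge1}2^{-i(1-\gamma)}\ln(22\cdot2^i)\Big),$$

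and the series converges. ■

Proof of the upper bound in (c). We may round $A$ up to an integer. Consider a chain of faces $F_i$ with dimensions $2\le d_1<\dots<d_s\le m$. Since $F_1$ contains an extreme ray, $i+1\le\ell(F_i)\le A+d_i/g$. Thus $d_i-1\ge g(i-A)$, and

$$\sum_{i=1}^s\frac1{d_i-1}\le A+\frac{1+\ln m}g .$$

Lemma 3 and (5) now give, for each $p\ge2$,

$$p\ln\rho(K,m)\le\ln m+(2^p-p-1)\Big(A+1+\frac{\ln m}g\Big).$$

Take the $p$ that attains $\alpha(g)$.

The choice $p=2$ shows that $\alpha(g)\le(1+1/g)/2$. For $g\ge16$, the choice $p=\log_2(g/\log_2g)$ shows that

$$\alpha(g)\le\frac{1+1/\log_2g}{\log_2g-\log_2\log_2g}.$$

The lower bound proved in Section 5 implies $\alpha(g)\ge1/\log_2(2g)$, which gives the stated asymptotics. ■

These proofs are constructive. They use $K$ only to compute $\operatorname{span}F(y)$ and to find where a ray leaves a face, if it does. Centering and the search for $w$ in Step 1 are explicit convex programs in $\Re^m$. The vectors $u^k$ need not be computed, since the walk can be repeated until it succeeds. The expected number of these operations is polynomial in $m$ and $\dim\mathcal H$. They are assumed to be exact, and we make no claim about bit complexity.

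## 5 Trees of Norm-Epigraph Cones

The lower bounds come from linear sections of products of $q$-norm cones.

Fix positive integers $g_0,\dots,g_{s-1}$, where $s\ge1$. Form a rooted tree of depth $s$ in which each node $v$ at level $j<s$ has $2g_j$ children $(v,i,\pm)$, $i=1,\dots,g_j$. Level $j$ has $n_j$ nodes, where $n_0=1$ and $n_{j+1}=2g_jn_j$. The variables are a scalar $t_o$ at the root $o$ and a vector $z^v\in\Re^{g_j}$ at each internal node $v$ of level $j$. For $0<\theta<1$ and $1<q<\infty$, define linear functions $t_v$ and a cone $K$ by

$$t_{(v,i,\pm)}:=t_v\pm\theta z^v_i,\qquad K:=\{(t_o,z):\ \|z^v\|_q\le t_v\ \text{ for all internal }v\}.\tag{11}$$

If $x\in K$ has $t_o=0$, then $x=0$. If it has $t_o>0$, then all $t_v$ are positive. So $K$ is a pointed closed convex cone, and every $t_v$ is nonnegative on $K$.

**Lemma 5** *For nonzero $x\in K$, let $U$ be the set of internal nodes with $\|z^v\|_q<t_v$, and let $j(v)$ be the level of $v$. Then*

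$$\dim F(x)=1+\sum_{v\in U}g_{j(v)},\qquad\ell(F(x))\le1+|U|.$$

*For suitable $\theta$ and $q$, an instance over $K$ with $n_s$ constraints satisfies Assumption 1 and has $v_{\rm CP}/v_{\rm ECP}\ge2^{s-1}$.*

Proof. Every nonzero boundary point of a $q$-norm cone generates an extreme ray. So a direction $(\tilde t_o,\tilde z)$ lies in $\operatorname{span}F(x)$ exactly when $\tilde z^v=\tilde t_vz^v/t_v$ for all internal $v\notin U$. Going down the tree, we see that $\tilde t_o$ and the $\tilde z^v$ with $v\in U$ are free and determine the rest. This gives the dimension. It also shows that an inequality that is tight at $x$ is tight on all of $F(x)$. Hence $U$ decreases strictly along a decreasing chain of nonzero faces, which bounds $\ell(F(x))$.

Now minimize $-t_o$ subject to $t_v\le1$ at every leaf. Since $t_o$ is the average of the leaf values, $v_{\rm CP}=-1$, attained at $t_o=1$, $z=0$. At a nonzero point of $\operatorname{extr}K$ we have $U=\emptyset$. Then every internal node $v$ has $\|z^v\|_\infty\ge g_{j(v)}^{-1/q}t_v$, so some leaf has value at least

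$$t_o\prod_{j<s}\big(1+\theta g_j^{-1/q}\big).$$

The product tends to $2^s$ as $\theta\to1$ and $q\to\infty$. Thus we can arrange that $-2^{1-s}\le v_{\rm ECP}<0$. ■

Proof of the lower bounds in Theorem 1. Take $g_j:=\lceil\phi(n_j)\rceil$ for a nondecreasing function $\phi\ge1$, so that $2n_j\le n_{j+1}\le4\phi(n_j)n_j$. Choose $s$ with $n_s\le m<n_{s+1}$, and repeat a constraint to bring their number to $m$.

For any $\nu\ge1$, the levels with $n_j\le\nu$ contain at most $2\nu$ nodes, and the other levels have $g_j\ge\phi(\nu)$. By Lemma 5, a face $F$ of dimension $d\ge1$ satisfies

$$\ell(F)\le1+2\nu+d/\phi(\nu).\tag{12}$$

For (a), take $\phi(n)=n^{\delta/(1-\delta)}$. Then (12) with $\nu=d^{1-\delta}$ gives $\ell(F)\le4d^{1-\delta}$. From $\ln n_{j+1}\le\ln4+(\ln n_j)/(1-\delta)$ we get

$$\ln m<\frac{\ln4}\delta\,(1-\delta)^{-s-1}.$$

Hence $s\ge N-O(1)$.

For (b), take $\phi(n)=\exp((2\ln n)^\gamma)$. Then (12) with $\nu=\sqrt d$ gives $\ell(F)\le3\sqrt d+d\exp(-(\ln d)^\gamma)$. This is at most $\lambda(d)$ for all $d$ if $A$ is large enough. Also,

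$$\ln m<(s+1)\big(\ln4+(2\ln m)^\gamma\big),$$

so $s$ is at least a positive constant times $(\ln m)^{1-\gamma}$ for large $m$.

For (c), take $\phi\equiv g$. Lemma 5 gives $\ell(F)\le1+(d-1)/g$ directly, and $m<(2g)^{s+1}$ gives $2^{s+1}>m^{1/\log_2(2g)}$.

In each case, the ratio $2^{s-1}$ of Lemma 5 yields the stated bound. ■

## 6 Unbiased Rounding

We use the following theorem of Kiefer and Wolfowitz [5]. Let $Q$ be a compact set spanning a $d$-dimensional Euclidean space. Then there are finitely many $a^i\in Q$ and weights $\pi_i>0$ summing to 1 such that $M:=\sum_i\pi_i\langle a^i,\cdot\rangle a^i$ is invertible and $\langle b,M^{-1}b\rangle\le d$ for all $b\in Q$, with equality at each $a^i$.

Proof of Theorem 3. Let $F:=F(x)$ and $d:=\dim F$. If $d\le1$, take $Y=x$. Otherwise, let $F^*$ be the dual cone of $F$ within $\operatorname{span}F$, and put

$$Q:=\{b\in F^*:\langle b,x\rangle=1\}.$$

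Since $x$ is in the relative interior of $F$, the set $Q$ is compact and generates $F^*$. Since $F$ is pointed, $Q$ spans $\operatorname{span}F$. With $a^i,\pi_i,M$ as above, define

$$y^i:=\frac{d\,x-M^{-1}a^i}{d-1}.$$

The vector $\bar a:=\sum_i\pi_ia^i$ equals $Mx$, so $\sum_i\pi_iy^i=x$. For $b,b'\in Q$, we have

$$\langle b-\bar a,M^{-1}(b'-\bar a)\rangle=\langle b,M^{-1}b'\rangle-1 .$$

By the Cauchy–Schwarz inequality, this is at most $d-1$ in absolute value. Hence, for $b\in Q$,

$$\langle b,y^i\rangle=1+s_i,\qquad s_i:=\frac{1-\langle b,M^{-1}a^i\rangle}{d-1}\in[-1,1].$$

It follows that $y^i\in F$. Since $\langle a^i,y^i\rangle=0$, the point $y^i$ lies in a proper face of $F$. Moreover,

$$\sum_i\pi_is_i=0,\qquad\sum_i\pi_is_i^2=\frac{\langle b,M^{-1}b\rangle-1}{(d-1)^2}\le\frac1{d-1}.$$

On $\operatorname{span}F$, every $b\in K^*$ acts as a nonnegative multiple of an element of $Q$. So (7) with $a=1$ gives

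$$\sum_i\pi_i\langle b,y^i\rangle^p\le\Big(1+\frac{2^p-p-1}{d-1}\Big)\langle b,x\rangle^p\qquad(b\in K^*,\ p\ge2).$$

Move to $y^i$ with probability $\pi_i$ and repeat in its face. Induction on $d$ proves the moment bound with the constant $\Lambda_p(F)\le\Lambda_p(K)$.

The nonzero faces of the orthant and of the two semidefinite cones have dimensions $r$, $r(r+1)/2$ and $r^2$, respectively, for $r=1,\dots,n$. In each case one chain realizes all of these. The Lorentz cone has nonzero faces of dimensions 1 and $n$. The products of $d/(d-1)$ telescope to the stated values. For example,

$$\prod_{r=2}^n\frac{r(r+1)}{(r-1)(r+2)}=\frac{3n}{n+2}.$$

To see that they cannot be reduced, choose $x$, a linear function $\tau$ with $\tau(x)=1$, and a random $b\in K^*$ with $\langle b,x\rangle=1$ as follows. Here $u$ is a uniformly distributed unit vector.

- For the orthant, $x=\mathbf 1$, $\tau$ is the mean of the coordinates, and $b$ is a uniformly random coordinate vector.
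- For the Lorentz cone, $x=(1,0)$, $\tau$ is the first coordinate, and $b=(1,u)$ with $u\in\Re^{n-1}$.
- For the semidefinite cones, $x$ is the identity, $\tau=\operatorname{tr}/n$, and $b=uu^*$.

The standard moments of $u$ are $\mathbb Eu_1^2=1/(n-1)$ in the Lorentz case, and $\mathbb E|u_1|^4=3/(n(n+2))$ or $2/(n(n+1))$ in the real or complex case. In all cases, therefore,

$$\mathbb E_b\langle b,y\rangle^2=\Lambda_2(K)\,\tau(y)^2\qquad\text{for all }y\in\operatorname{extr}K .$$

If $Y\in\operatorname{extr}K$ and $\mathbb EY=x$, then $\mathbb E\tau(Y)^2\ge1$. Hence $\mathbb E_Y\langle b,Y\rangle^2\ge\Lambda_2(K)$ for some value of $b$. ■

## 7 Further Extensions

Tseng [15, Section 5] also considers (1) and (2) with an added normalization $\langle b^{m+1},x\rangle=1$, which rules out scaling. Under his decomposition assumption, he finds a normalized point of $\operatorname{extr}K$ whose objective value is at least as good as that of the relaxation. Its constraints may be violated by a factor equal to the number of nonzero $h^k$. For cones with short chains of faces, this factor can be replaced by a nearly logarithmic one.

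We need only that $K$ have no two-dimensional face, which follows from the decomposition assumption. Indeed, if $y$ and $z$ generate such a face, choose $b$ with $\langle b,y\rangle=1$ and $\langle b,z\rangle=-1$. Then $y+z$ has no decomposition into elements of $\operatorname{extr}K$ with $\langle b,\cdot\rangle\le0$.

**Corollary 1** *Suppose that $K$ has no two-dimensional face and satisfies Assumption 2 with $\lambda(d)=Ad^{1-\delta}$, $0<\delta<1$. Let $m\ge8$ and $b^1,\dots,b^m\in K^*$, and let $x^*$ be feasible for (2) with $\langle b^{m+1},x^*\rangle=1$. Then there is an $\hat x\in\operatorname{extr}K$ with*

$$\langle b^{m+1},\hat x\rangle=1,\qquad\langle b^0,\hat x\rangle=\langle b^0,x^*\rangle,\qquad\langle b^k,\hat x\rangle\le e^2(10A)^{1/\delta}(11\ln m)^N\,h^k$$

*for $k=1,\dots,m$, where $N$ is as in Theorem 1(a).*

Proof. Let $H$ be the subspace orthogonal to $b^0-\langle b^0,x^*\rangle b^{m+1}$, and let $K':=K\cap H$, which contains $x^*$. For nonzero $y\in K'$, the smallest face of $K'$ containing $y$ is $F(y)\cap H$. Its dimension $d'$ is at least $\dim F(y)-1$.

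If $d'=1$, then $\dim F(y)\le2$, so $y\in\operatorname{extr}K$. A strict chain of faces $F(y^i)\cap H$ of $K'$ gives a strict chain of faces $F(y^i)$ of $K$. Hence

$$\ell(F(y)\cap H)\le A(d'+1)^{1-\delta}\le2A(d')^{1-\delta}.$$

Apply (10) to $K'$ with $x=x^*$, $c=b^{m+1}$ and $2A$ in place of $A$. ■

As an example, let $1\le r<n$, and let $K$ consist of the real symmetric $n\times n$ matrices $X$ with all eigenvalues in $[0,\operatorname{tr}X/r]$. Its extreme elements of trace $r$ are the orthogonal projections of rank $r$. If $X\in K$ has trace $r$ and is not a projection, then it has $s\ge2$ eigenvalues in $(0,1)$, and $\dim F(X)=s(s+1)/2$. Corollary 1 therefore applies, with $A=\sqrt2$ and $\delta=1/2$, to optimization over projections of a prescribed rank.

It remains open whether the upper bound in Theorem 1(a) can be replaced by a power of $\ln m$. By the lower bound, the exponent would have to be at least $1/\log_2(1/(1-\delta))$. For $\delta=1/2$, which is the case of the semidefinite cone, this exponent is 1.
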